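# Labels First, Words Later: The Query Cost of Optimal Semantic Watermarking under In-Cluster Substitution Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic watermark for text from a large language model (LLM) should survive the replacement of any token by another from the same semantic cluster. Ai and He (2026) determined the best detection error under such attacks. Their bound concerns whole sequences, however, while their algorithm PASA works one token at a time. We determine how many black-box model calls are needed to close this gap.

Consider models whose wording affects later clusters through at most $S$ hidden states, and detectors fixed in advance for this class. With $N$ calls per token, the best distortion-free watermark attains, in the worst case, the fraction $\min\{1,\log N/\log S\}$ of the optimal false-alarm exponent. This law is asymptotic: $S\to\infty$, the text is much longer than $\log S$, and the cluster sequence has a positive min-entropy rate. The lower bound covers all adaptive samplers, even when the detector knows the distribution of the cluster sequence.

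The matching scheme is a particle filter that commits to clusters first and to words later. Among one-pass samplers with $N$ live prefixes, it is also nearly optimal on every individual model that is known only up to a relabeling of clusters at each position. For a fixed number of clusters, the gap is $O(\sqrt{\log\log N/\log N})$ nats per token. On explicit models with linear semantic entropy, PASA embeds no watermark, and blockwise best-of-$N$ selection loses at least half of the exponent at $N=S$.

## 1. Introduction

An LLM watermark correlates generated text with a secret key, so that a key holder can later recognize the text (Kirchenbauer et al., 2023; Aaronson, 2023; Dathathri et al., 2024). Distortion-free watermarks do this without changing the distribution of the output (Kuditipudi et al., 2023). Their strength is limited by the entropy of the model, and the optimal errors are known exactly (Huang et al., 2023; He et al., 2025, 2026).

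Rewording attacks reduce the usable entropy. Ai and He (2026) model them by a partition of texts into semantic classes, and show that the optimal error depends only on the distribution of the class. Their algorithm, PASA, assigns each token a cluster label. At each step it uses the key to choose a label, and then samples a word with that label.

The theorem and the algorithm use different entropies. The theorem uses the uncertainty of each label given the earlier **labels**. The algorithm sees only its uncertainty given the earlier **words**. Suppose a model chooses between two names in the same cluster, and this choice determines the cluster of the next token. The label sequence is random, yet neither step offers PASA a choice of label. A sampler can recover this entropy by exploring several wordings, at the cost of more calls to the model.

This raises a quantitative question: *how much of the sequence-level optimum can be reached with $N$ model calls per token?*

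Existing multi-candidate methods do not answer it. Distortion-free selection among independent continuations (Bahri and Wieting, 2024; Yossef et al., 2026) commits to a single wording after each block. WaterMax (Giboulot and Furon, 2024) carries several candidates forward, but is not distortion-free. Yossef et al. (2026) prove that selection among $N$ independent outputs has a true-positive rate at most $N$ times its false-positive rate. That bound does not cover samplers that query next-token distributions adaptively. Appendix A discusses earlier work further.

We answer the question for the attack that may replace every token within its cluster. Our contributions are the following.

- **A tight trade-off.** For models with at most $S$ hidden states and detectors fixed for this class, the attainable fraction of the optimal false-alarm exponent is asymptotically $\min\{1,\log N/\log S\}$ (Theorem 1). The converse holds for every black-box sampler, even if the detector knows the label distribution (Theorem 2).
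- **A scheme that attains it.** A particle sampler is exactly distortion-free on every model and needs no knowledge of the hidden states. Its detector uses neither the model nor a surrogate (Theorem 3).
- **A formula for each model.** We define a surprisal $\iota_N$ that interpolates between the token-level and sequence-level surprisals. For one-pass samplers of width $N$ and a model known up to position-wise relabeling, it gives the optimal exponent, with an error per token that vanishes as $N\to\infty$ (Theorem 4 and Corollary 5).
- **Separations.** We give explicit models on which PASA and blockwise best-of-$N$ selection fall short of the particle scheme (Proposition 6).

## 2. A Framework for Semantic Watermarking with Bounded Computation

We use the error criteria of Ai and He (2026) and add a budget of model calls. Logarithms are natural.

**Models and Labels.** The vocabulary is $\mathcal V=\mathbb Z_K\times\{0,\dots,m-1\}$, with $m\ge K\ge2$. A token $v=(k,i)$ has *label* $f(v)=k$ and *index* $i$. Equal cluster sizes are assumed for the lower bounds; our scheme works for any clustering.

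A model $Q$ specifies a next-token distribution $Q(\cdot\mid z)$ for every prefix $z$ of length less than $T$. For a text $x\in\mathcal V^T$, we write $x^t$ for its first $t$ tokens and $y=f(x)$ for its label sequence. Random texts and their labels are $X$ and $Y$. The law of $Y$ is $Q^f$, and $Q^f(y_{u+1}^{u'}\mid x^u)$ is the probability that a continuation of $x^u$ has labels $y_{u+1},\dots,y_{u'}$.

**Hidden Memory.** A model has *memory at most $S$* if there is a map $\sigma$ from prefixes to $\{1,\dots,S\}$ with the following property. For every prefix $x^u$ of positive probability, the conditional law of the future labels depends only on $(y^u,\sigma(x^u))$. A recurrent model with $S$ states has this property. A model with context length $L$ has it with $S=m^L$.

**Watermark Embedding.** A *scheme for a class* $\mathcal Q$ consists of a key distribution $P_\zeta$, a detector $\gamma(x,\zeta)\in\{0,1\}$, and a sampler. All three are the same for every $Q\in\mathcal Q$. The sampler receives $\zeta$, has private coins, and may *call* the model on any prefix $z$ to obtain the whole distribution $Q(\cdot\mid z)$. Computation other than calls is free.

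The scheme is *$\epsilon$-distorted* if, for each $Q\in\mathcal Q$, the output law averaged over the key is within total variation distance $\epsilon$ of $Q$. It is *distortion-free* if $\epsilon=0$.

A sampler is *one-pass of width $N$* if it maintains sets of live prefixes $\mathcal L_0=\{\varnothing\},\mathcal L_1,\dots,\mathcal L_T$ as follows. At step $t$ it calls the model only on $\mathcal L_{t-1}$, and chooses as $\mathcal L_t$ at most $N$ one-token extensions of members of $\mathcal L_{t-1}$. It outputs a member of $\mathcal L_T$. Its choices may depend on the whole key, its coins, and all earlier answers. Such a sampler makes at most $NT$ calls. PASA has width one, and beam search and best-of-$N$ selection are also one-pass.

**Detection under In-Cluster Substitution.** The adversary may replace $x$ by any member of $\mathcal B_f(x)=\{\tilde x:f(\tilde x)=f(x)\}$. The false-alarm (FA) and miss-detection (MD) errors are

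$$
\beta_0=\max_x\ \mathbb E_\zeta\Big[\max_{\tilde x\in\mathcal B_f(x)}\gamma(\tilde x,\zeta)\Big],
\qquad
\beta_1(Q)=\mathbb E\Big[\max_{\tilde x\in\mathcal B_f(X)}\big(1-\gamma(\tilde x,\zeta)\big)\Big],
$$

where $X$ is the sampler's output. Let $A_\zeta$ be the set of label sequences all of whose wordings are accepted. Then

$$
1-\beta_1(Q)=\Pr(Y\in A_\zeta),\qquad \Pr(y\in A_\zeta)\le\beta_0\quad\text{for every }y. \tag{1}
$$

**The Sequence-Level Benchmark.** Suppose that calls are unlimited and the key distribution may depend on $Q^f$. Theorems 1 and 2 of Ai and He (2026), applied to this partition, show that the least MD error of a distortion-free scheme with $\beta_0\le\alpha$ is

$$
\beta_1^*=\sum_y\big(Q^f(y)-\alpha\big)_+. \tag{2}
$$

Thus the *FA exponent* $\log(1/\alpha)$ can be as large as the semantic surprisal $\iota_\infty(x)=-\log Q^f(y)$. In particular, $\beta_1^*=0$ at $\alpha=e^{-H}$ whenever $\max_yQ^f(y)\le e^{-H}$.

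## 3. Fundamental Limits and Algorithm

We first state the trade-offs and then describe the scheme that attains them.

### 3.1 Fundamental Limits

**Error–Compute–Memory Trade-Off.** Let $\mathcal Q(S,H)$ be the class of models with memory at most $S$ and $\max_yQ^f(y)\le e^{-H}$. By (2), the benchmark exponent for this class is $H$.

**Theorem 1 (Optimal FA Exponent).** *Fix $K$, $m$ and $\beta\in(0,1)$. Let $\mathcal E$ be the supremum of $\log(1/\alpha)$ over distortion-free schemes for $\mathcal Q(S,H)$ that make at most $NT$ calls and satisfy $\beta_0\le\alpha$ and $\beta_1(Q)\le\beta$ on the whole class. Suppose that*

$$
S\to\infty,\qquad \frac{T}{\log S}\to\infty,\qquad \frac HT\to h\in(0,\log K),\qquad \frac{\log N}{\log S}\to\theta\in[0,\infty).
$$

*Then $\mathcal E/H\to\min\{1,\theta\}$.*

The proof is in Appendix B. Reaching the benchmark therefore takes $S^{1+o(1)}$ calls per token. Below that point, the exponent grows linearly in $\log N$. The converse follows from a finite bound.

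**Theorem 2 (Query Lower Bound).** *Let $r,J\ge1$ and $(J+1)r\le T$. There is a family of models with memory at most $K^r$, all having the same label law, which is uniform on $K^{rJ}$ sequences. Every $\epsilon$-distorted scheme for this family that makes at most $q$ calls and has $\beta_0\le\alpha$ satisfies*

$$
\max_Q\beta_1(Q)\ \ge\ 1-\epsilon-\alpha\min\left\{\binom{q+J}{J},\ K^{rJ}\right\}.
$$

The family is constructed in Section 4, and the proof is in Appendix C. Since the label law is common to the family, the key distribution and detector may depend on it. In particular, the optimal detector of Ai and He is available. The obstruction lies entirely in sampling a text that it accepts.

**Semantic Surprisal at Width $N$.** For a set of *cuts* $U=\{u_1<\dots<u_k\}\subseteq\{1,\dots,T-1\}$, put $u_0=0$, $u_{k+1}=T$, and

$$
\Pi_U(x)=\prod_{i=0}^{k}Q^f\big(y_{u_i+1}^{u_{i+1}}\mid x^{u_i}\big).
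$$

This is the likelihood of the labels when the wording so far is revealed at each cut. For real $N\ge1$, let $p_N(U)=N^{-|U|}(1-1/N)^{T-1-|U|}$, with $0^0=1$, and define

$$
Z_N(x)=\sum_Up_N(U)\,\Pi_U(x),\qquad \iota_N(x)=-\log Z_N(x). \tag{3}
$$

For large $N$, this is a soft minimum over $U$ of $|U|\log N-\log\Pi_U(x)$. The charge $\log N$ reflects that a sampler can carry only $N$ wordings across a cut.

At one extreme, $\iota_1(x)=-\sum_t\log Q^f(y_t\mid x^{t-1})$ is the surprisal under PASA's per-step cluster distributions. At the other, $\iota_N(x)\to\iota_\infty(x)$ as $N\to\infty$.

**Theorem 3 (Particle Scheme).** *Let $N,B\ge1$ be integers, let $n=\lceil T/B\rceil$, and let $\tau\ge n$. The scheme of Section 3.2 is a distortion-free scheme for the class of all models, and is one-pass of width $NK^{B-1}$.*

*(a) For every model $Q$,*

$$
\beta_0\le e^{-\tau}\Big(\frac{e\tau}{n}\Big)^{n},\qquad
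\beta_1(Q)\le\mathbb E_{X\sim Q}\min\big\{1,\ e^{\tau-\iota_N(X)}\big\}.
$$

*(b) If $Q$ has memory at most $S$, then for every $\eta\in[0,1]$ and every $H$,*

$$
\beta_1(Q)\le\Pr_{X\sim Q}\big(\iota_\infty(X)<H\big)+\exp\Big(\tau-\eta H+\frac{TS^\eta}{N}\Big).
$$

The proof is in Appendix D. The scheme does not use $S$ or $\sigma$.

**Optimality on Every Model.** A converse for a single model must prevent the designer from building that model into the scheme. We hide only the names of the labels. For $\pi\in\mathbb Z_K^T$, let $Q^\pi$ be the model obtained from $Q$ by adding $\pi_t$ to the label at position $t$, in both prefixes and predictions. We call $\{Q^\pi\}_\pi$ the *shift family* of $Q$. Shifting preserves the memory and the law of every $\iota_N(X)$.

**Theorem 4 (One-Pass Lower Bound).** *Let $Q$ be any model. Consider an $\epsilon$-distorted scheme for its shift family that is one-pass of width $N$ and has $\beta_0\le\alpha$. For all real $M\ge1$ and $H$,*

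$$
\max_\pi\beta_1(Q^\pi)\ \ge\ \Pr_{X\sim Q}\big(\iota_M(X)\le H\big)-\epsilon-\alpha e^H\Big(1+\frac{N-1}{M}\Big)^{T-1}.
$$

The proof is in Appendix E. Taking $N=M=1$ shows that no width-one scheme for the shift family can go beyond $\iota_1$, whatever its rule for choosing tokens.

To compare Theorems 3 and 4, take any sequence of models $Q_T$, one for each length $T$, and put

$$
i_N=\sup\big\{\rho:\ \Pr_{X\sim Q_T}(\iota_N(X)\le\rho T)\to0\big\}.
$$

Let $R_N$ be the supremum of those $\rho\ge0$ for which there are distortion-free one-pass schemes of width $N$ for the shift families, with $\beta_0\le e^{-\rho T}$ for large $T$ and $\max_\pi\beta_1(Q_T^\pi)\to0$.

**Corollary 5 (Optimal One-Pass Rate).** *For every sequence of models and every $N\ge3$,*

$$
|R_N-i_N|\le C_K\sqrt{\frac{\log\log N}{\log N}},
$$

*where $C_K$ depends only on $K$. The lower bound on $R_N$ is attained by the particle scheme.*

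The proof is in Appendix F.

### 3.2 Algorithm Design

Split the positions into $n=\lceil T/B\rceil$ consecutive blocks of length at most $B$. For each block $j$ and each label string $b$ of that block's length, the key contains an independent $\mathrm{Exp}(1)$ variable $\zeta_{j,b}$.

#### 3.2.1 Watermark Embedding via Particle Clouds

**Stage 1: Choosing the Labels.**

**(G1) Clouds.** A *cloud* $\mu_w$ for a label prefix $w$ is the empirical distribution of $N$ token prefixes, each with labels $w$. Initially $\mu_\varnothing$ is the point mass at the empty prefix. Calling the model on the cloud gives the label probabilities

$$
\hat p(k\mid w)=\sum_z\mu_w(z)\,Q^f(k\mid z).
$$

For each $k$ with $\hat p(k\mid w)>0$, define a distribution on one-token extensions by

$$
\nu_{wk}(zv)=\frac{\mu_w(z)\,Q(v\mid z)\,\mathbf 1\{f(v)=k\}}{\hat p(k\mid w)}.
$$

The child cloud $\mu_{wk}$ consists of $N$ independent draws from $\nu_{wk}$, made with private coins.

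**(G2) Block Probabilities.** Let $w$ be the labels committed before block $j$. Starting from $\mu_w$, grow clouds level by level for all label extensions shorter than the block. Multiplying the one-step probabilities gives a distribution $\hat p(b\mid w)$ on label strings for the block.

**(G3) Keyed Selection.** Commit the string $b$ that minimizes $\zeta_{j,b}/\hat p(b\mid w)$ among strings of positive probability. Draw the cloud $\mu_{wb}$ and discard all others.

**Stage 2: (G4) Choosing the Words.** After the last block, the label sequence $Y$ is complete. Output one draw $X$ from $\nu_Y$.

At most $K^{B-1}$ clouds are live at any step. For $N=B=1$, this is PASA's two-stage sampler with an exponential race in place of its truncated auxiliary variable. For larger $N$, the cloud keeps earlier word choices open, so the key can still select among the labels that those choices lead to.

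#### 3.2.2 Watermark Detection

**(D1) Labels.** Map the received text to its labels, and split them into blocks $y^{(1)},\dots,y^{(n)}$.

**(D2) Score.** Accept if $W\ge\tau$, where

$$
W=\sum_{j=1}^n-\log\big(1-e^{-\zeta_{j,y^{(j)}}}\big).
$$

The score depends only on the labels, so in-cluster substitution leaves it unchanged.

## 4. Examples and Comparisons

**Register Models.** Fix $r$ and $J$ with $(J+1)r\le T$, and bijections $g_1,\dots,g_J$ of $\mathbb Z_K^r$. The model $Q_g$ writes rounds $0,1,\dots,J$ of $r$ tokens each, followed by the constant token $(0,0)$.

- In each round $j$, the indices are independent and uniform on $\{0,\dots,K-1\}$. They form a word $s_j\in\mathbb Z_K^r$.
- The labels in round $0$ are all zero. The labels in round $j\ge1$ spell $g_j(s_{j-1})$.

On prefixes of probability zero, the model uses the same rule and reads indices modulo $K$.

The labels in rounds $1,\dots,J$ are jointly uniform, whatever $g$ is. After $i$ tokens of a round, the law of the future labels is determined by the $r-i$ labels still to come in that round and the $i$ indices already chosen. Hence the memory is at most $K^r$. These models are the family of Theorem 2.

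They are position-dependent models with context length less than $2r$. So the number of calls per token needed to reach (2) can be exponential in the context length. For example, with $K=4$, $r=100$ and $T=(J+1)r$, each round carries 200 bits of semantic entropy. By Theorem 2, a million calls per token recover at most about 30 bits per round.

**Comparison with Existing Samplers.** A *blockwise best-of-$N$* sampler splits the positions into fixed blocks. For each block, it draws $N$ independent continuations of the committed prefix from the model, and keeps one by any rule.

**Proposition 6 (Separations).**

*(a) On every register model, PASA with private in-cluster randomness outputs a text independent of its secret key. Hence $\beta_0+\beta_1\ge1$ for every detector, even one that knows the model.*

*(b) Let $Q$ be the register model with $T=(J+1)r$ and every $g_j$ the identity, and let $N=K^{\theta r}$ be an integer. Every scheme for the shift family of $Q$ with a blockwise best-of-$N$ sampler satisfies*

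$$
1-\max_\pi\beta_1(Q^\pi)\le\beta_0\,K^{T\theta/(1+\theta)}.
$$

The proof is in Appendix G. Part (a) applies already to $r=1$ and $J=T-1$. This model has context length one, and (2) allows zero MD error at $\alpha=K^{-(T-1)}$.

In part (b), let $r,J\to\infty$ with $\theta$ fixed. With the same number of calls, the particle scheme attains the exponent $(\min\{1,\theta\}-o(1))\,T\log K$, by the argument in Appendix B. At $\theta=1$, this is twice the best-of-$N$ bound.

**The One-Pass Restriction.** Theorem 4 needs its restriction on the sampler. For the model in Proposition 6(b), one preliminary pass reveals $\pi$. The sampler can then choose indices that make the last $T-r$ labels equal to a uniform key, although $\iota_1=0$. Theorem 2 has no such restriction, because each call reveals only one value of one $g_j$.

## 5. Conclusion

Under in-cluster substitution, the gap between token-level and sequence-level semantic watermarking is governed by the number of model calls. In the worst case over models with $S$ hidden states, $N$ calls per token asymptotically recover the fraction $\min\{1,\log N/\log S\}$ of the optimal exponent. A distortion-free particle filter attains this fraction. For large width, it is also nearly the best one-pass sampler on the shift family of every model.

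## 6. Limitations

First, our scheme is proved robust only to in-cluster substitution. Its key is indexed by position, and distortion-freeness refers to one text per key. The lower bounds extend to any attack class that contains in-cluster substitution.

Second, the lower bounds concern black-box samplers and detectors that are fixed across the hard family. They allow a surrogate model shared by that family, but not one that reveals the particular $g$ or $\pi$.

Third, the bounds match only asymptotically. For small $N$ and $B$, the term $n\log(e\tau/n)$ in the FA exponent can be of order $T$. We report no experiments, and do not estimate $\iota_\infty-\iota_1$ for deployed models.

## Impact Statement

These results distinguish robustness guarantees that are attainable in principle from those attainable within a decoding budget. The particle scheme uses more computation than token-level sampling and delays the release of text.

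# Appendix

## A. Related Works

**Theoretical Limits.** Huang et al. (2023) characterize optimal watermarks and express the robust problem as a linear program. He et al. (2025) jointly optimize embedding and detection, and also treat semantic-invariant attacks. Ai and He (2026) develop this into the benchmark (2) and the PASA algorithm. He et al. (2026) point out that their own optimal constructions are sequence-level and existential. These characterizations place no limit on calls to the model.

**Samplers.** The exponential race and its score are due to Aaronson (2023), and the exact Gamma calibration appears in Fernandez et al. (2023). Bahri and Wieting (2024) and Yossef et al. (2026) use keyed selection among sampled candidates. The single-output bound of Yossef et al. is the closest precedent for Theorem 2. Our bound covers adaptive next-token queries over many rounds and has a matching scheme.

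**Particle Filters.** Step (G1) is a fully adapted particle filter (Pitt and Shephard, 1999), here run on labels drawn from its own predictions. Unbiasedness is classical (Del Moral, 2004), and the resulting joint law is closely related to conditional sequential Monte Carlo (Andrieu et al., 2010). Expansions over coalescence times like (3) appear in Cérou et al. (2011) and Andrieu et al. (2018). Lemma 8 is a version of these known identities, which we prove for completeness. The comparison between conditioning on labels and on hidden states goes back to Birch (1962). To our knowledge, the role of (3) as a watermarking limit, the lower bounds, and the law in Theorem 1 are new.

## B. Proof of Theorem 1

We use Theorems 2 and 3, which are proved independently below.

**Achievability.** If $\theta=0$, the detector that always accepts gives $\mathcal E\ge0$. Otherwise, fix $0<\eta<\min\{1,\theta\}$. Use Theorem 3 with $B=\lceil\sqrt{\log S}\rceil$ and

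$$
N_0=\lfloor N/K^{B-1}\rfloor=S^{\theta+o(1)}
$$

particles. The sampler makes at most $NT$ calls. Set

$$
\tau=\eta H-\frac{TS^\eta}{N_0}-\log\frac1\beta=\eta H-o(T).
$$

Since $n=o(T)$, we have $\tau\ge n$ eventually. On $\mathcal Q(S,H)$ we have $\iota_\infty\ge H$, so Theorem 3(b) gives $\beta_1\le\beta$. Theorem 3(a) gives

$$
\log\frac1{\beta_0}\ge\tau-n\log\frac{e\tau}{n}=\eta H-o(T),
$$

because $\tau=O(T)$ and $n=o(T)$. Now let $\eta$ increase to $\min\{1,\theta\}$.

**Converse.** Take $r=\lfloor\log_KS\rfloor$ and $J=\lceil H/(r\log K)\rceil$. Then $(J+1)r\le H/\log K+2r\le T$ eventually, since $h<\log K$ and $r=o(T)$. The family of Theorem 2 lies in $\mathcal Q(S,H)$, so

$$
\mathcal E\le\log\frac1{1-\beta}+\min\Big\{J\log\Big(e\Big(\frac{NT}{J}+1\Big)\Big),\ rJ\log K\Big\}.
$$

Here $J=(1+o(1))H/\log S$ and $T/J=O(\log S)$. The first term in the minimum is therefore $J(\log N+O(\log\log S))=\theta H+o(T)$. The second is $H+o(T)$. ∎

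## C. Proof of Theorem 2

We need a direct-product bound for inverting random permutations.

**Lemma 7.** *Let $g_1,\dots,g_J$ be independent uniform bijections of a set of size $d$, and fix targets $c_1,\dots,c_J$. Let a deterministic adaptive algorithm make at most $q'$ evaluations in total. The probability that it evaluates every $g_j$ at $g_j^{-1}(c_j)$ is at most $\binom{q'}{J}d^{-J}$.*

*Proof.* We may assume that no evaluation is repeated. Call an evaluation of $g_j$ a *hit* if it returns $c_j$. Fix $(e_1,\dots,e_J)\in\{1,\dots,d\}^J$. We bound the probability of the event that, for every $j$, the $e_j$-th evaluation of $g_j$ is a hit.

Let $n_j$ be the current number of evaluations of $g_j$, and define

$$
\psi_j=\begin{cases}
1/(d-n_j)&\text{if }n_j<e_j\text{ and }g_j\text{ has had no hit},\\
1&\text{if the }e_j\text{-th evaluation of }g_j\text{ was a hit},\\
0&\text{otherwise}.
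\end{cases}
$$

In the first case, the next evaluation of $g_j$ is a hit with conditional probability $1/(d-n_j)$.

- If $n_j+1<e_j$, the new $\psi_j$ equals $1/(d-n_j-1)$ on a miss and $0$ on a hit.
- If $n_j+1=e_j$, it equals $1$ on a hit and $0$ on a miss.

Either way, its conditional mean is unchanged. In the other two cases, $\psi_j$ stays constant.

Each evaluation affects only one factor, so $\prod_j\psi_j$ is a nonnegative martingale. It starts at $d^{-J}$ and ends at $1$ on our event, which therefore has probability at most $d^{-J}$.

Success requires this event for some vector with $\sum_je_j\le q'$. There are $\binom{q'}{J}$ vectors of positive integers with that property. ∎

Use the register models of Section 4. Let $\mathcal Y$ be their common label support, so $|\mathcal Y|=K^{rJ}$. Choose $g_1,\dots,g_J$ independently and uniformly, independently of the key $\zeta$ and the private coins $\omega$.

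Fix $\zeta$, $\omega$ and $y\in\mathcal Y$. Every model call can be answered with at most one evaluation of one $g_j$. After the sampler outputs $X$, make $J$ further evaluations $g_j(s_{j-1})$, using the index words of $X$.

If $Q_g(X)>0$ and $f(X)=y$, then these evaluations return the labels of $y$ in rounds $1,\dots,J$. Lemma 7, with $d=K^r$ and $q'=q+J$, gives

$$
\Pr\big(Q_g(X)>0,\ Y=y\mid\zeta,\omega\big)\le\min\Big\{\binom{q+J}{J}K^{-rJ},\ 1\Big\}.
$$

The distortion constraint gives $\Pr(Q_g(X)=0)\le\epsilon$. By (1), $\mathbb E|A_\zeta\cap\mathcal Y|\le\alpha K^{rJ}$. Summing over $y\in A_\zeta\cap\mathcal Y$ and averaging yields

$$
1-\mathbb E_g\,\beta_1(Q_g)\le\epsilon+\alpha\min\Big\{\binom{q+J}{J},\ K^{rJ}\Big\}.
$$

Some $g$ has MD error at least the average. ∎

## D. Proof of Theorem 3

The private coins are independent of the key. We may therefore imagine that the clouds for all label prefixes are drawn in advance. They define a random distribution on texts,

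$$
\hat Q(x)=\hat Q^f(y)\,\nu_y(x),\qquad \hat Q^f(y^t)=\prod_{s\le t}\hat p(y_s\mid y^{s-1}).
$$

These quantities are set to zero once a factor vanishes.

**Lemma 8.** *For every text $x$, with $y=f(x)$,*

$$
\mathbb E\,\hat Q(x)=Q(x),\qquad \mathbb E\big[\hat Q(x)\,\hat Q^f(y)\big]=Q(x)\,Z_N(x).
$$

*Proof.* If $Q(x)=0$, then $\hat Q(x)=0$, so assume $Q(x)>0$. Define random measures on prefixes of length $t$ by

$$
a_t=\hat Q^f(y^t)\,\nu_{y^t},\qquad b_t=\hat Q^f(y^t)\,\mu_{y^t},\qquad b_0=\delta_\varnothing.
$$

Write $a_t(\phi)$ for the integral of a function $\phi$, and put

$$
(G_t\phi)(z)=\sum_{v:f(v)=y_t}Q(v\mid z)\,\phi(zv).
$$

Step (G1) gives

$$
a_t(\phi)=b_{t-1}(G_t\phi),\qquad a_t(\{x^t\})=b_{t-1}(\{x^{t-1}\})\,Q(x_t\mid x^{t-1}). \tag{4}
$$

Given $a_t$, the measure $b_t$ is $a_t(1)$ times the empirical distribution of $N$ independent draws from $a_t/a_t(1)$. Thus $\mathbb E[b_t\mid a_t]=a_t$. Induction with (4) gives $\mathbb E\,a_T(\{x\})=Q(x)$, which is the first identity.

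Separating pairs of distinct draws from pairs of equal draws gives

$$
\mathbb E\big[b_t(\{x^t\})\,b_t(\phi)\mid a_t\big]
=a_t(\{x^t\})\Big[\Big(1-\frac1N\Big)a_t(\phi)+\frac1N\,\phi(x^t)\,a_t(1)\Big].
$$

Let $F_t(\phi)=\mathbb E[a_t(\{x^t\})\,a_t(\phi)]/Q(x^t)$. By (4), $F_1(\phi)=(G_1\phi)(\varnothing)$ and

$$
F_{t+1}(\phi)=\Big(1-\frac1N\Big)F_t(G_{t+1}\phi)+\frac1N\,(G_{t+1}\phi)(x^t)\,F_t(1).
$$

Expand $F_T(1)$ with this recursion, and let $U$ record the times $t$ at which the second term is taken. Since

$$
(G_{u+1}\cdots G_{u'}1)(x^u)=Q^f(y_{u+1}^{u'}\mid x^u),
$$

the term indexed by $U$ is $p_N(U)\Pi_U(x)$. Hence $F_T(1)=Z_N(x)$, which is the second identity. ∎

**Distortion-freeness.** Condition on all clouds and on the key entries of earlier blocks. In block $j$, the ratios $\zeta_{j,b}/\hat p(b\mid w)$ are independent exponentials whose rates sum to one. The winner therefore has law $\hat p(\cdot\mid w)$. The minimum ratio $\xi_j$ is $\mathrm{Exp}(1)$ and is independent of the winner.

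It follows that, given the clouds, $X$ has law $\hat Q$. Moreover, $\xi_1,\dots,\xi_n$ are independent $\mathrm{Exp}(1)$ variables, independent of $X$ and the clouds. Lemma 8 now gives $X\sim Q$ and

$$
\mathbb E\big[\hat Q^f(Y)\mid X=x\big]=Z_N(x). \tag{5}
$$

**Worst-case FA error.** For any fixed label sequence, $W$ is a sum of $n$ independent $\mathrm{Exp}(1)$ variables. The Chernoff bound with parameter $1-n/\tau$ gives

$$
\Pr(W\ge\tau)\le e^{-\tau}(e\tau/n)^n.
$$

**MD error.** For the generated labels, $\prod_j\zeta_{j,Y^{(j)}}=\hat Q^f(Y)\prod_j\xi_j$. Since $1-e^{-t}\le t$,

$$
e^{-W}\le\hat Q^f(Y)\prod_j\xi_j.
$$

By (5) and Markov's inequality, $\Pr(W<\tau\mid X=x)\le e^\tau Z_N(x)$. The attack does not change $W$, so part (a) follows.

**Bounded memory.** Fix $U=\{u_1<\dots<u_k\}$. By assumption, the $i$-th factor of $\Pi_U(x)$ can be written as

$$
q_i\big(y_{u_i+1}^{u_{i+1}}\mid y^{u_i},\sigma(x^{u_i})\big),
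$$

where each $q_i(\cdot\mid y^{u_i},s)$ is a probability distribution. Choose it arbitrarily for pairs $(y^{u_i},s)$ that do not occur. With $s_0=\sigma(\varnothing)$, every text of positive probability satisfies

$$
\Pi_U(x)\le\Phi(y):=\sum_{s_1,\dots,s_k=1}^{S}\ \prod_{i=0}^kq_i\big(y_{u_i+1}^{u_{i+1}}\mid y^{u_i},s_i\big).
$$

For fixed $s_1,\dots,s_k$, the product is a probability distribution in $y$. Hence

$$
\mathbb E\Big[\frac{\Pi_U(X)}{Q^f(Y)}\Big]\le\sum_y\Phi(y)=S^{k}.
$$

Since $\Pi_U\le1$, we have $\Pi_U\le\Pi_U^\eta$. Jensen's inequality then gives $\mathbb E[\Pi_U(X)\,Q^f(Y)^{-\eta}]\le S^{\eta|U|}$. Averaging over $U$,

$$
\mathbb E\big[Z_N(X)\,Q^f(Y)^{-\eta}\big]\le\Big(1+\frac{S^\eta-1}{N}\Big)^{T-1}\le e^{TS^\eta/N}. \tag{6}
$$

On the event $\iota_\infty(X)\ge H$, we have $1\le e^{-\eta H}Q^f(Y)^{-\eta}$. Part (b) follows from part (a) and (6). ∎

## E. Proof of Theorem 4

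Choose $\pi$ uniformly, independently of the key $\zeta$ and the private coins $\omega$. Let $X^\circ$ be the output with the shift removed, and let $\mathcal G=\{x:\iota_M(x)\le H\}$, where $\iota_M$ is computed under $Q$. For every $\pi$, the law of $X^\circ$ is within $\epsilon$ of $Q$. By (1),

$$
1-\mathbb E_\pi\,\beta_1(Q^\pi)\le1-Q(\mathcal G)+\epsilon+\Pr\big(X^\circ\in\mathcal G,\ Y\in A_\zeta\big). \tag{7}
$$

Fix $\zeta$, $\omega$ and a label sequence $y$. Put $w=y-\pi$, which is uniform on $\mathbb Z_K^T$.

The answers to calls in steps $1,\dots,t$ depend on $\pi$ only through $\pi_1,\dots,\pi_t$. The live set at step $t$, with the shift removed, is therefore a function $\mathcal L_t^\circ(w^t)$ of $w^t$. Write $X^\circ=x(w)$. Then $x(w)^t\in\mathcal L_t^\circ(w^t)$ for every $t$, and $Y=y$ holds exactly when $f(x(w))=w$.

For such $w$ and any set of cuts $U$,

$$
\Pi_U(x(w))\le\prod_{i=0}^{|U|}\ \sum_{z\in\mathcal L^\circ_{u_i}(w^{u_i})}Q^f\big(w_{u_i+1}^{u_{i+1}}\mid z\big).
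$$

Sum the right side over all $w$, starting with the last segment and proceeding backward. Each factor sums to the size of its live set. This size is $1$ for $i=0$ and at most $N$ otherwise, so the total is at most $N^{|U|}$.

On $\mathcal G$ we have $1\le e^HZ_M$. Therefore

$$
\Pr\big(X^\circ\in\mathcal G,\ Y=y\mid\zeta,\omega\big)
\le K^{-T}e^H\sum_Up_M(U)\,N^{|U|}
=K^{-T}e^H\Big(1+\frac{N-1}{M}\Big)^{T-1}.
$$

Sum over $y\in A_\zeta$, use $\mathbb E|A_\zeta|\le\alpha K^T$, and substitute in (7). ∎

## F. Proof of Corollary 5

**Range of $i_N$.** Conditioning successively at the cuts gives $\mathbb E[1/\Pi_U(X)]\le K^T$. By convexity, $\mathbb E[1/Z_N(X)]\le K^T$. Markov's inequality then gives $0\le i_N\le\log K$.

Also $0\le R_N\le\log K$, because $1-\beta_1\le\beta_0K^T$ by (1). It is therefore enough to treat $N$ large in terms of $K$.

**Changing the width.** Let $M_2\ge M_1>1$ and $\eta\in[0,1]$. Since $\Pi_U\le\Pi_U^\eta\le(Z_{M_2}/p_{M_2}(U))^\eta$,

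$$
Z_{M_1}\le Z_{M_2}^\eta\sum_U\frac{p_{M_1}(U)}{p_{M_2}(U)^\eta}
=Z_{M_2}^\eta\left(\frac{M_2^\eta}{M_1}+\frac{1-1/M_1}{(1-1/M_2)^\eta}\right)^{T-1}
\le Z_{M_2}^\eta\,e^{TM_2^\eta/M_1}.
$$

Hence $i_{M_1}\ge\eta\,i_{M_2}-M_2^\eta/M_1$. For $1\le\lambda\le M_1$, choose $\eta$ so that $M_2^\eta=M_1/\lambda$. Using $i_{M_2}\le\log K$, we obtain

$$
i_{M_1}\ge i_{M_2}-\frac{\log(\lambda M_2/M_1)}{\log M_2}\,\log K-\frac1\lambda. \tag{8}
$$

From now on, let $\lambda=\log N$.

**Upper bound.** Suppose that $\rho$ is achievable, and let $\rho'<\rho-1/\lambda$. Theorem 4 with $M=N\lambda$ gives

$$
\Pr\big(\iota_{N\lambda}(X)\le\rho'T\big)\le\max_\pi\beta_1(Q_T^\pi)+e^{(\rho'-\rho+1/\lambda)T}\to0.
$$

Thus $R_N\le i_{N\lambda}+1/\lambda$. Applying (8) with $(M_1,M_2)=(N,N\lambda)$ gives

$$
R_N\le i_N+O_K\Big(\frac{\log\lambda}{\lambda}\Big).
$$

**Lower bound.** Let $B=\lceil\sqrt{\lambda\log\lambda}\rceil$ and $N_0=\lfloor N/K^{B-1}\rfloor$. For $1/B<\rho<i_{N_0}$, apply Theorem 3(a) with $N_0$ particles and $\tau=\rho T$.

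The width is at most $N$. The MD error tends to zero uniformly over shifts, and the FA exponent per token is at least $\rho-B^{-1}\log(eB\rho)-o(1)$. Hence

$$
R_N\ge i_{N_0}-\frac{\log(eB\log K)}{B}.
$$

This also holds if $i_{N_0}\le1/B$, since the right side is then nonpositive.

Finally, (8) with $(M_1,M_2)=(N_0,N)$ gives $i_{N_0}\ge i_N-O_K(B/\lambda)$. Both $B/\lambda$ and $(\log B)/B$ are $O(\sqrt{\log\lambda/\lambda})$. ∎

## G. Proof of Proposition 6

**Part (a).** Every next-token distribution of a register model is supported on one cluster. PASA's auxiliary variable is then either that cluster or its overflow state. In both cases, its in-cluster step samples from the original next-token distribution.

The text is therefore independent of the secret key. By (1),

$$
1-\beta_1=\sum_yQ^f(y)\Pr(y\in A_\zeta)\le\beta_0.
$$

**Part (b).** Choose $\pi$ uniformly, and fix the key and a label sequence $y$. Consider a block of length $\ell$. Condition on everything in earlier blocks and on the unshifted candidates for this block.

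In the unshifted model, the first $r$ labels are zero, and each later label equals the index $r$ positions earlier. The first $\min\{\ell,r\}$ labels of the block are thus determined by the committed prefix. So the candidates have at most $\min\{N,K^{(\ell-r)_+}\}$ distinct label strings.

The shifts in this block are still uniform. The probability that some candidate agrees with $y$ on the block is therefore at most

$$
K^{-\ell}K^{\min\{\theta r,\,(\ell-r)_+\}}\le K^{-\ell}K^{\theta\ell/(1+\theta)}.
$$

For $\ell\le r$, the inequality is immediate. For $\ell>r$, bound the minimum by the average of $\theta r$ and $\ell-r$ with weights $1/(1+\theta)$ and $\theta/(1+\theta)$.

Multiplying over blocks gives $\Pr(Y=y\mid\zeta)\le K^{-T}K^{T\theta/(1+\theta)}$. Summing over $y\in A_\zeta$ and using $\mathbb E|A_\zeta|\le\beta_0K^T$ completes the proof. ∎
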